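# Strong convergence of a variable metric iteratively reweighted ℓ₁ algorithm for separable nonconvex integral functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for iteratively reweighted algorithms usually rely on compactness and the Kurdyka–Łojasiewicz inequality. In general, neither is available for the continuum versions of nonconvex imaging models. We prove strong convergence without them. The method is the generalized proximal iteratively reweighted ℓ₁ algorithm with an explicit diagonal metric, which oscillates in space with arbitrarily small amplitude and rapidly increasing frequency. For periodic deblurring models in any dimension, with arbitrary data and a sufficiently smooth starting point, the whole sequence of images converges in $H^1$ to a critical point, even when no minimizer exists. The penalty must act separately on each gradient component. It must be weakly convex, piecewise smooth and nowhere affine, and must either be strongly convex at infinity or have a bounded domain. Nonsmooth or constrained penalties are treated in quadratically split form. We also show that a constant metric can fail to converge. For penalties on the image intensity, we give conditions under which white noise in the data restores convergence with a constant metric.

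## 1. Introduction

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $1\le N\le n$. This paper concerns the problem

$$\min_{d\in L^2(\mathbb T^n;\mathbb R^N)}F(d):=f_1(d)+f_2(d)+\sum_{i=1}^N\int_{\mathbb T^n}\varphi_i(d_i(x))\,dx,\qquad \varphi_i=\psi_i+h_i\circ g_i. \tag{1.1}$$

The following assumptions hold throughout. We omit the index $i$ when one component is considered.

- **(A1)** $f_1$ is convex and its gradient is $L$-Lipschitz, or equivalently co-coercive. $f_2$ is proper, lower semicontinuous (l.s.c.) and convex. Either $f_2=0$, or every $\psi_i$ is finite with at most quadratic growth.
- **(A2)** $\psi$ is convex and continuous on a nondegenerate closed interval $D$, and is $+\infty$ elsewhere. $g$ is convex and Lipschitz on $D$. On an interval containing $g(D)$, $h$ is concave and nondecreasing with a bounded Lipschitz derivative. Outside a finite exceptional subset of $D$, the functions $\psi,g$ are $C^2$ and the weight $w:=h'\circ g$ is $C^1$.
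- **(A3)** $\varphi$ is not affine on any interval, and $\varphi''$ is bounded below by a positive constant outside a bounded subset of $D$. The second condition is vacuous if $D$ is bounded.

For any $\rho,R,\epsilon>0$, examples are

$$\tfrac1\rho\log(1+\rho t^2)\ \text{ on }[-R,R],\qquad \epsilon t^2+\tfrac1\rho\log(1+\rho t^2),\qquad \epsilon t^2+\tfrac1\rho\log(1+\rho|t|), \tag{1.2}$$

with $g(t)=t^2$, $\sqrt{1+\rho t^2}$ and $|t|$, respectively. In the main applications, $d$ represents the gradient of an image.

Iteratively reweighted ℓ₁ minimization was popularized by [5]. Its convergence in finite dimensions was studied in [12, 17] through the Kurdyka–Łojasiewicz (KL) framework of [1]. Kang [10] replaced the scalar step size by a matrix, under a matrix co-coerciveness condition. In finite dimensions this condition implies Lipschitz continuity, so it enlarges the class of problems only when the grid is removed. Indeed, the metric used for deblurring in [10] contains $\nabla^T\nabla$, and the resulting formulas make sense for functions. It is natural to ask whether such an iteration still converges.

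The Hilbert space version of the KL framework [6] assumes both a KL inequality and precompactness of the iterates. For (1.1), bounded sequences may develop ever finer oscillations, and $F$ need not be weakly l.s.c. The Łojasiewicz–Simon inequality [15] requires ellipticity, which a nonconvex penalty of the gradient destroys. There are results for sparsity penalties in sequence spaces [4, 8], and for proximal gradient methods with nonconvex control costs [11]. They do not treat penalties of the gradient.

The closest results come from viscoelastic models of phase transitions. Convergence to equilibrium is known there in one space dimension under additional hypotheses [14, 7, 3]; see also [2]. In particular, Friesecke and McLeod [7] showed that dynamics can prevent the formation of infinitely fine structure. Park and Pego [13] showed that a related nonlocal gradient flow can fail to converge. We are not aware of an earlier theorem giving strong convergence of a descent method for the nonconvex gradient energies considered here in two or more dimensions.

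We obtain one by choosing the metric suitably. Under a regularity condition that allows exponential growth along the iteration, Theorem 3.4 gives, for every $\varepsilon>0$,

$$\|d^b-d^a\|^2\le\varepsilon+K_\varepsilon\big(F(d^{a-1})-F(d^b)\big)\qquad\text{for all sufficiently large }a<b. \tag{1.3}$$

This estimate replaces the KL length bound and implies strong convergence. We verify the regularity condition for anisotropic deblurring models in every dimension.

The idea is as follows. Without compactness, the obstacle to convergence is that $d_i^k(x)$ may cross a concave part of $\varphi_i$ so slowly that almost no energy is spent. But the iteration expands distances there. If neighbouring points use different step sizes, very few of them can cross slowly. Once crossings are controlled, convexity gives (1.3). Comparing two nearby trajectories is a device also used in saddle-escape arguments [9]. Our regularity estimates use the div–curl structure familiar from compensated compactness [16].

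Section 2 collects scalar estimates. Section 3 states the algorithm and proves convergence. Section 4 treats deblurring and compares the method with its constant metric version. Section 5 concludes.

## 2. Mathematical Preliminary

We write $\|\cdot\|$ for the $L^2$ norm and $|E|$ for Lebesgue measure. Extend each $g_i$ to a convex Lipschitz function on $\mathbb R$. Fix $\kappa>0$ with $\kappa\ge\operatorname{Lip}(w_i)\operatorname{Lip}(g_i)$ for all $i$.

The right derivative of $\varphi$ is $\psi'_++wg'_+$. Since $w\ge0$, the function $\varphi(t)+\kappa t^2/2$ is convex. We define $\partial\varphi(t)$ as the subdifferential of this convex function minus $\kappa t$. It contains $\partial\psi(t)+w(t)\partial g(t)$. We define $\partial F$ in the same way from the convex l.s.c. function $F+\frac\kappa2\|\cdot\|^2$, and call $d$ *critical* if $0\in\partial F(d)$. By (A3), $F$ is coercive and bounded below.

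Let $O$ be the set of nonexceptional interior points of $D$ at which $\varphi''<0$. It is open and bounded. The distribution $\varphi''$ is a measure whose negative part is at most $\kappa\mathbf 1_O\,dt$. Hence, for $s<t$, $\zeta\in\partial\varphi(s)$ and $\zeta'\in\partial\varphi(t)$,

$$\zeta'-\zeta\ \ge\ |\varphi''|\big((s,t)\big)-2\kappa\,|O\cap(s,t)|. \tag{2.1}$$

Fix $\ell>L/2$ and $\eta\ge0$. For $s\in D$, $p\in\mathbb R$ and $l\in[\ell,\ell+\eta]$, define

$$T(s,p,l)=\arg\min_t\Big\{\psi(t)+w(s)g(t)-pt+\frac l2(t-s)^2\Big\}.$$

In Sections 2 and 3, $C$ denotes constants depending only on $N,L,\ell,\eta$, the functions $\psi_i,g_i,h_i$, and the interval $J$ under discussion.

**Lemma 2.1.** *If $t=T(s,p,l)$ and $t'=T(s',p',l')$, then*

$$|t-t'|\le C\big(|s-s'|+|p-p'|+|l-l'|\,|t'-s'|\big).$$

*If $l\ge\kappa$, then $T(s,p,l)$ is nondecreasing in $s$ and $p$.*

*Proof.* There are $\zeta_1\in\partial\psi(t')$ and $\zeta_2\in\partial g(t')$ with $\zeta_1+w(s')\zeta_2-p'+l'(t'-s')=0$. Thus the objective defining $t$ has, at $t'$, the subgradient

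$$(w(s)-w(s'))\zeta_2+(p'-p)+l(s'-s)+(l-l')(t'-s').$$

That objective is $l$-strongly convex, which gives the estimate. If $l=l'\ge\kappa$, $s\ge s'$ and $p\ge p'$, this subgradient is nonpositive, so $t\ge t'$. □

**Definition 2.2.** A nondegenerate compact interval $J\subset O$ is *expanding* if

$$A_J:=\max_{s,t\in J}\big(\psi''(t)+w(s)g''(t)\big)<B_J:=\min_{s,t\in J}\big(-w'(s)g'(t)\big).$$

Since $\varphi''=\psi''+wg''+w'g'$, uniform continuity shows that all sufficiently short subintervals of a compact subset of $O$ are expanding.

**Lemma 2.3.** *For each expanding interval $J$ there is $\gamma\in[\frac12,1)$ with the following property. If $s$, $s'$, $t=T(s,p,l)$ and $t'=T(s',p',l)$ all belong to $J$, then*

$$|s-s'|\le\gamma|t-t'|+|p-p'|/\ell.$$

*Proof.* On $J$, the optimality condition reads

$$l(t-s)+\psi'(t)+w(s)g'(t)=p. \tag{2.2}$$

Subtracting the two conditions and using the mean value theorem gives

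$$(l+A_J)|t-t'|\ge(l+B_J)|s-s'|-|p-p'|.$$

Take $\gamma=\max\{\frac12,(\ell+\eta+A_J)/(\ell+\eta+B_J)\}$. □

## 3. Proposed method

Put $\nu_k=2^{k^3}$ and $\theta(t)=\operatorname{dist}(t,\mathbb Z)$. At step $k$, the metric multiplies the $i$-th component by

$$\ell_i^k(x)=\ell+\eta\,\theta(\nu_kx_i).$$

It will be important that $\ell_i^k$ depends on the coordinate $x_i$ only. The choice $\eta=0$ gives the method of [10] with a constant metric.

**Algorithm 1** (reweighted algorithm with oscillating metric).

1. Choose $\ell>L/2$, $\eta\ge0$ and $d^0$ with $F(d^0)<\infty$.
2. For $k=0,1,\dots$, set $w_i^k=h_i'(g_i(d_i^k))$ and

$$d^{k+1}=\arg\min_d\ \langle\nabla f_1(d^k),d\rangle+f_2(d)+\sum_i\int\Big[\psi_i(d_i)+w_i^kg_i(d_i)+\frac{\ell_i^k}2(d_i-d_i^k)^2\Big].$$

The subproblem is strongly convex. By (A1) and the convex sum rule, there is $q^{k+1}\in\partial f_2(d^{k+1})$ such that the *field* $p^k:=-\nabla f_1(d^k)-q^{k+1}$ satisfies

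$$d_i^{k+1}(x)=T_i\big(d_i^k(x),p_i^k(x),\ell_i^k(x)\big)\quad\text{a.e.} \tag{3.1}$$

In pointwise arguments we discard a null set that is invariant under dyadic translations. Write $\Delta^k=d^{k+1}-d^k$. We begin with the usual decrease and relative error estimates.

**Lemma 3.1.** *For all $k$,*

$$F(d^{k+1})+(\ell-L/2)\|\Delta^k\|^2\le F(d^k). \tag{3.2}$$

*For $k\ge1$ there are $\zeta_i^k(x)\in\partial\varphi_i(d_i^k(x))$ such that*

$$|\zeta_i^k-p_i^{k-1}|\le C|\Delta_i^{k-1}|\quad\text{a.e.} \tag{3.3}$$

*The vector $r^k=\zeta^k+\nabla f_1(d^k)+q^k$ belongs to $\partial F(d^k)$ and satisfies $\|r^k\|\le C\|\Delta^{k-1}\|$. If $d^k\to d^*$ strongly, then $d^*$ is critical and $F(d^k)\to F(d^*)$.*

*Proof.* The subproblem objective at $d^k$ exceeds its minimum by at least $\frac\ell2\|\Delta^k\|^2$. Its proximal term at $d^{k+1}$ is also at least $\frac\ell2\|\Delta^k\|^2$. The descent lemma for $f_1$ and the concavity of $h_i$ then give (3.2).

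By (3.1),

$$p_i^{k-1}-\ell_i^{k-1}\Delta_i^{k-1}\in\partial\psi_i(d_i^k)+w_i^{k-1}\partial g_i(d_i^k).$$

Replacing $w_i^{k-1}$ by $w_i^k$ causes an error of at most $\kappa|\Delta_i^{k-1}|$. Thus the projection $\zeta_i^k$ of $p_i^{k-1}$ onto $\partial\varphi_i(d_i^k)$ satisfies (3.3). The bound on $r^k$ follows from

$$r^k=\zeta^k-p^{k-1}+\nabla f_1(d^k)-\nabla f_1(d^{k-1}).$$

Adding the subgradient inequalities gives, for all $d$,

$$F(d)\ge F(d^k)+\langle r^k,d-d^k\rangle-\tfrac\kappa2\|d-d^k\|^2,$$

that is, $r^k\in\partial F(d^k)$. By (3.2), $\sum_k\|\Delta^k\|^2<\infty$, so $r^k\to0$. Passing to the limit and using lower semicontinuity proves the last assertion. □

For an interval $J$ and $a<b$, define the *crossing set*

$$X_{a,b}(i,J)=\{x:\ J\text{ lies between }d_i^a(x)\text{ and }d_i^b(x)\}.$$

The next lemma shows that crossings are the only obstacle to convergence.

**Lemma 3.2.** *For every $\varepsilon>0$ there are finite families $\mathcal J_i$ of expanding intervals for $\varphi_i$, and a constant $K$, such that for $1\le a<b$,*

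$$\|d^b-d^a\|^2\le\varepsilon+K\Big(\|\Delta^{a-1}\|^2+\|\Delta^{b-1}\|^2+\sum_i\sum_{J\in\mathcal J_i}|X_{a,b}(i,J)|\Big).$$

*The families and $K$ depend only on $\varepsilon,N,L,\ell,\eta$ and $\psi_i,g_i,h_i$.*

*Proof.* Let $8N\tau^2=\varepsilon$. There is $\omega>0$ such that, for every $i$, each open interval of length $\tau$ in $D_i$ has $|\varphi_i''|$-measure at least $\omega$. Indeed, it contains a grid interval $(j\tau/2,(j+1)\tau/2)$. By (A3), all grid intervals in $D_i$ have positive measure, with a uniform lower bound for all but finitely many.

Choose finitely many nonoverlapping expanding intervals, each of length at most $\omega/(6\kappa)$, that cover $O_i$ up to measure $\omega/(6\kappa)$. They form $\mathcal J_i$.

Let $s<t$ and $z=t-s$. By (2.1),

$$(\zeta'-\zeta)z\ge\frac\omega\tau z^2-\big(\omega+2\kappa|O_i\cap(s,t)|\big)z.$$

If $[s,t]$ contains no member of $\mathcal J_i$, it overlaps at most two, so $2\kappa|O_i\cap(s,t)|\le\omega$. With $c=\omega/(2\tau)$, the right side is then at least $c(z^2-4\tau^2)$. In every case it is at least $c(z^2-K_1)$ for a constant $K_1$, because $O_i$ is bounded.

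Put $e=d^b-d^a$. Integrating these inequalities and using the monotonicity of $\nabla f_1$ and $\partial f_2$, we obtain

$$c\Big(\|e\|^2-4N\tau^2-K_1\sum_{i,J}|X_{a,b}(i,J)|\Big)\le\langle\zeta^b-\zeta^a,e\rangle\le\langle r^b-r^a,e\rangle\le\frac c2\|e\|^2+\frac{\|r^b-r^a\|^2}{2c}.$$

Lemma 3.1 completes the proof. □

To bound the crossing sets, we use the following regularity condition, which is verified in Section 4.

**(R)** There is $\Lambda\ge1$ such that $\|\partial_id_i^0\|\le\Lambda$ and $\|\partial_ip_i^k\|\le\Lambda^{k+1}$ for all $i$ and $k$.

**Theorem 3.3.** *Assume $\eta>0$ and (R). Let $J$ be expanding for $\varphi_i$. Then, for all sufficiently large $a$ and all $b>a$,*

$$|X_{a,b}(i,J)|\le C\sum_{k=a}^{b-1}\|\Delta^k\|^2+2^{-a}.$$

*Proof.* Write $s_k,p_k,l_k,\Delta_k$ for the $i$-th components of $d^k,p^k,\ell^k,\Delta^k$. Let $\mathbf e_i$ be the $i$-th coordinate vector.

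*Step 1: small translations.* By (3.1) and Lemma 2.1, the numbers $\omega_k(t)=\|s_k(\cdot+t\mathbf e_i)-s_k\|$ satisfy

$$\omega_{k+1}(t)\le C\big(\omega_k(t)+\Lambda^{k+1}|t|+\nu_k|t|\,\|\Delta_k\|\big).$$

The norms $\|\Delta_k\|$ are bounded. Hence $\omega_k(t)\le\Lambda_1^k\nu_{k-1}|t|$ for $k\ge1$ and some $\Lambda_1$.

Set $t_k=2^{-k}/\nu_k$. Let $Z_k$ be the set of $x$ for which some $x'=x+rt_k\mathbf e_i$, with $r\in\mathbb Z$ and $|r|<2^k$, satisfies

$$|s_k(x)-s_k(x')|+\sum_{j=k}^{2k}|p_j(x)-p_j(x')|>2^{-k}. \tag{3.4}$$

We have $|rt_k|\le1/\nu_k$ and $\nu_{k-1}/\nu_k\le2^{-k^2}$. For each $r$, the left side of (3.4) therefore has $L^2$ norm at most $\Lambda_2^k2^{-k^2}$, for some $\Lambda_2$. By Chebyshev's inequality,

$$|Z_k|\le2^{k+1}4^k\Lambda_2^{2k}4^{-k^2}\le2^{-k-1}\quad\text{for large }k. \tag{3.5}$$

*Step 2: few moving points remain in $J$.* For $1\le m\le k$, let

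$$E_{k,m}=\{x\notin Z_k:\ |\Delta_k(x)|\ge m^{-2},\quad s_k(x),\dots,s_{k+m+1}(x)\in J\}.$$

With $\gamma$ from Lemma 2.3, we claim that for large $k$,

$$|E_{k,m}|\le Cm^6\gamma^m\|\Delta_k\|^2. \tag{3.6}$$

Partition the torus into the classes

$$\{y+rt_k\mathbf e_i:0\le r<2^k\},\qquad \nu_ky_i \bmod 1\in[0,2^{-k}).$$

On a class, the phase $\nu_kx_i$ takes $2^k$ equally spaced values modulo 1. Every later metric $l_j$, $j>k$, is constant on the class, since $\nu_jt_k$ is an integer.

Suppose that $x,x'\in E_{k,m}$ belong to the same class, and put $e_j=|s_j(x)-s_j(x')|$. Apply Lemma 2.3 for $j=k+m,\dots,k+1$. Since $x\notin Z_k$ and $2^{-k}\le\gamma^m$, we get

$$e_{k+1}\le\gamma^m|J|+2^{-k}/\ell\le C\gamma^m.$$

Subtracting the equations (2.2) for step $k$ at $x$ and $x'$ now gives

$$|l_k(x)-l_k(x')|\,|\Delta_k(x)|\le C\big(e_k+e_{k+1}+|p_k(x)-p_k(x')|\big)\le C\gamma^m.$$

Because $\eta>0$, the values of $\theta(\nu_kx_i)$ at the points of $E_{k,m}$ in one class lie in an interval of length $Cm^2\gamma^m$. Within a period, its preimage under $\theta$ consists of at most two intervals of at most that length. So the class contains at most

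$$2(C2^km^2\gamma^m+1)\le C'2^km^2\gamma^m$$

points of $E_{k,m}$.

If the class contains a point $x\in E_{k,m}$, then Lemma 2.1 gives, for *every* $x'$ in the class,

$$m^{-2}\le|\Delta_k(x)|\le C\big(|\Delta_k(x')|+2^{-k}\big).$$

As $m\le k$, this implies $|\Delta_k(x')|\ge m^{-2}/(2C)$ for large $k$. Consequently, on every class,

$$\sum_{x\in\text{class}}\mathbf 1_{E_{k,m}}(x)\le Cm^6\gamma^m\sum_{x\in\text{class}}|\Delta_k(x)|^2.$$

Integration over the base points $y$ proves (3.6).

*Step 3: the remaining points cannot cross.* Choose $M\ge1$ with $\sum_{m\ge M}m^{-2}\le|J|/8$, and put $\delta=|J|/(8M)$. Take $a$ so large that $\sum_{k\ge a}k^{-2}\le|J|/8$ and that (3.5) and (3.6) hold for $k\ge a$. The set

$$B=\bigcup_{k=a}^{b-1}\Big(Z_k\cup\{|\Delta_k|>\delta\}\cup\bigcup_{m=1}^kE_{k,m}\Big)$$

has measure at most $2^{-a}+C\sum_{k=a}^{b-1}\|\Delta_k\|^2$, because $\sum_m m^6\gamma^m<\infty$.

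Suppose that $x\in X_{a,b}(i,J)\setminus B$. Its steps between times $a$ and $b$ are at most $\delta$. Hence there are $a\le a'<b'\le b$ with

$$s_{a'}(x),\dots,s_{b'}(x)\in J,\qquad |s_{b'}(x)-s_{a'}(x)|\ge|J|-2\delta\ge\tfrac34|J|.$$

For $a'\le k<b'$, put $m'=b'-k-1$. The indices with $m'<M$ contribute at most $M\delta=|J|/8$ to this displacement. For the other indices, $x\notin Z_k\cup E_{k,\min(k,m')}$ gives $|\Delta_k(x)|\le k^{-2}+(m')^{-2}$. The total displacement is therefore at most $\frac38|J|$, a contradiction. Thus $X_{a,b}(i,J)\subset B$. □

We can now state the global convergence theorem.

**Theorem 3.4.** *Assume (A1)–(A3). Let $\{d^k\}$ be generated by Algorithm 1 with $\eta>0$, and suppose that (R) holds. For every $\varepsilon>0$ there are $K_\varepsilon$ and $k_\varepsilon$ such that*

$$\|d^b-d^a\|^2\le\varepsilon+K_\varepsilon\big(F(d^{a-1})-F(d^b)\big),\qquad k_\varepsilon\le a<b.$$

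*The constant $K_\varepsilon$ depends only on $\varepsilon,N,L,\ell,\eta$ and $\psi_i,g_i,h_i$. The whole sequence converges strongly in $L^2$ to a critical point $d^*$ of $F$, and $F(d^k)\to F(d^*)$.*

*Proof.* Apply Lemma 3.2 with $\varepsilon/2$, and Theorem 3.3 to each of the finitely many resulting intervals. For large $a$, the terms $2^{-a}$ contribute at most $\varepsilon/2$. Then (3.2) gives the inequality. Since $F(d^k)$ converges and $\varepsilon$ is arbitrary, $\{d^k\}$ is a Cauchy sequence. Lemma 3.1 identifies its limit. □

## 4. Results for image deblurring

### 4.1. Convergence with the oscillating metric

Let $A$ be a bounded linear map from $L^2(\mathbb T^n)$ to a Hilbert space $Y$, with $A1\ne0$. Let $f\in Y$, $\lambda,\mu>0$ and $N=n$. Constants may now depend on these data and on the starting point, but not on $k$.

We first consider the continuum form of the split model in [10]:

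$$\mathcal F(u,d)=\frac\lambda2\|Au-f\|_Y^2+\frac\mu2\|d-\nabla u\|^2+\sum_i\int\varphi_i(d_i). \tag{4.1}$$

By the Poincaré inequality and $A1\ne0$, the first two terms have a unique minimizer $u(d)\in H^1$, which is continuous and affine in $d$. Let $f_1(d)$ be their minimum value and let $f_2=0$. The function $f_1$ is the Moreau envelope of a convex function, and its gradient $\mu(d-\nabla u(d))$ is $\mu$-Lipschitz.

For the first penalty in (1.2), Algorithm 1 becomes

$$u^k=u(d^k),\qquad w_i^k=\frac1{1+\rho(d_i^k)^2},\qquad d_i^{k+1}=\operatorname{proj}_{[-R,R]}\frac{\mu\,\partial_iu^k+(\ell_i^k-\mu)d_i^k}{\ell_i^k+2w_i^k}.$$

With $\ell_i^k=\mu$ and no projection, this is the $d$-update of [10]. Here $u$ is minimized exactly before each such update.

**Theorem 4.1.** *Let the $\varphi_i$ satisfy (A2) and (A3). Let $\ell>\mu/2$ and $\eta>0$, and let $d^0\in H^1$ have finite energy. Then $(u(d^k),d^k)$ converges strongly in $H^1\times L^2$ to a critical point of (4.1).*

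*Proof.* Put $u^k=u(d^k)$. The field is $p^k=\mu(\nabla u^k-d^k)$, and it satisfies

$$\operatorname{div}p^k=\lambda A^*(Au^k-f),\qquad \partial_jp_i^k-\partial_ip_j^k=-\mu(\partial_jd_i^k-\partial_id_j^k).$$

The divergence is bounded in $L^2$, because the energy decreases and the $\varphi_i$ are bounded below. Put $V_k=\sum_{i\ne j}\|\partial_jd_i^k\|$. Fourier series give the identity

$$\|\nabla p\|^2=\|\operatorname{div}p\|^2+\sum_{i<j}\|\partial_jp_i-\partial_ip_j\|^2.$$

Hence $\|\nabla p^k\|\le C(1+V_k)$.

For $j\ne i$, the metric $\ell_i^k$ does not depend on $x_j$. Applying Lemma 2.1 to difference quotients of (3.1) in the direction $x_j$ yields

$$V_{k+1}\le C(V_k+\|\nabla p^k\|)\le C(1+V_k).$$

The frequencies $\nu_k$ do not appear in this recursion, so (R) holds. By Theorem 3.4, $d^k\to d^*$ with $0\in\partial F(d^*)$. Then $u^k\to u(d^*)$ in $H^1$, and $(u(d^*),d^*)$ satisfies the optimality conditions of (4.1) in both variables. □

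For smooth penalties, the auxiliary variable is unnecessary. Consider

$$\mathcal E(u)=\frac\lambda2\|Au-f\|_Y^2+\sum_i\int\varphi_i(\partial_iu). \tag{4.2}$$

Take $f_1=0$ and $f_2(d)=\min\{\frac\lambda2\|Au-f\|_Y^2:\nabla u=d\}$, with the value $+\infty$ if $d$ is not a gradient. For $k\ge1$, let $u^k$ be the minimizer corresponding to $d^k$.

**Theorem 4.2.** *Assume (A2) and (A3), with $D_i=\mathbb R$ and with $\psi_i',g_i'$ Lipschitz. Let $\ell,\eta>0$ and $d^0=\nabla u^0$, where $u^0\in H^2$. Then $u^k$ converges strongly in $H^1$ to a weak solution of*

$$\sum_i\partial_i\big(\varphi_i'(\partial_iu)\big)=\lambda A^*(Au-f).$$

*Proof.* The optimality conditions are $\operatorname{div}p^k=\lambda A^*(Au^{k+1}-f)$ and

$$p_i^k=\ell_i^k(\partial_iu^{k+1}-\partial_iu^k)+\psi_i'(\partial_iu^{k+1})+w_i(\partial_iu^k)\,g_i'(\partial_iu^{k+1}).$$

Again $\|\operatorname{div}p^k\|\le C$. This equation for $u^{k+1}$ is strongly monotone in the gradient, and $\ell_i^k$ is Lipschitz. The standard difference quotient estimate therefore shows, by induction, that $u^{k+1}\in H^2$ and $p^k\in H^1$.

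We now obtain bounds independent of $\nu_k$. For $j\ne i$, the chain rule gives

$$\partial_jp_i^k=a_i\,\partial_{ij}u^{k+1}+R_{ij},\qquad \ell\le a_i\le C,\quad |R_{ij}|\le C|\partial_{ij}u^k|.$$

Consequently,

$$\partial_jp_i^k\,\partial_ip_j^k\ge\tfrac{\ell^2}2|\partial_{ij}u^{k+1}|^2-C|\partial_{ij}u^k|^2.$$

Put $W_k=\sum_{i\ne j}\|\partial_{ij}u^k\|^2$. From $\|\operatorname{div}p\|^2=\sum_{i,j}\int\partial_jp_i\,\partial_ip_j$ we obtain

$$\sum_i\|\partial_ip_i^k\|^2+\tfrac{\ell^2}2W_{k+1}\le C(1+W_k).$$

This proves (R). By Theorem 3.4, $\nabla u^k$ converges in $L^2$. The mean of $u^k$ is a continuous affine function of $\nabla u^k$, so $u^k$ converges in $H^1$ to some $u$. Finally, $p_i^k\to\varphi_i'(\partial_iu)$ in $L^2$, which gives the equation. □

Theorem 4.2 covers every $\varphi\in C^2(\mathbb R)$ that satisfies (A3) and has a bounded second derivative. One takes $g(t)=t$, $h'(t)=\int_t^\infty\max(-\varphi'',0)$ and $\psi=\varphi-h$.

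For example, let $A=I$ and $f=0$, and let every $\varphi_i$ be a nonnegative double well of this kind that vanishes exactly at $\pm1$. Fine sawtooth functions show that $\inf\mathcal E=0$, and this value is not attained. No minimizing sequence has a subsequence converging in $H^1$, yet Algorithm 1 converges in $H^1$.

### 4.2. A constant metric can fail

The next example shows that $\eta>0$ cannot be dropped from Theorems 3.4 and 4.1. It adapts the mechanism of Park and Pego [13] to the discrete iteration, with a smooth starting point.

In (4.1), take $n=1$, $Au=\int u$, $f=0$ and $\mu=100/99$. Then $f_1(d)=\frac\mu2(\int d)^2$. On $D=[-1,1]$, take $\psi(t)=-t$, $g(t)=t$ and $h(t)=t-t^2/2$, so that $\varphi(t)=-t^2/2$.

**Theorem 4.3.** *For this problem, with $\eta=0$ and any $\ell\ge1$, there is $d^0\in C^\infty$ such that $\{d^k\}$ is precompact in $L^2$ but does not converge, even weakly.*

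*Proof.* With $\alpha=1/\ell$, the iteration is

$$d^{k+1}=\operatorname{proj}_{[-1,1]}\big((1+\alpha)d^k+\alpha p^k\big),\qquad p^k=-\mu\int d^k.$$

Let $\sigma=1/100$. Take consecutive intervals $I_j$ with $|I_0|=\sigma/4$ and $|I_j|=\frac34\sigma2^{-j}$ for $j\ge1$. Fix a smooth bump of height one that is positive exactly on $(0,1)$. On the three thirds of $I_j$, let $d^0$ consist of rescaled copies of this bump, with height $c_j$ and signs $(-1)^j(+,+,-)$. Set $d^0=0$ elsewhere. Define

$$S=\{d^0\ne0\},\qquad \chi=\operatorname{sign}d^0,\qquad z_k=(1+\alpha)^kd^0,\qquad S_k=\{0<|z_k|\le3/2\}.$$

Then $|S|=\sigma$ and $\int\chi=0$. The mean $m_k$ of $\chi$ over $S_k$ lies in $[-\frac13,\frac13]$.

We choose the heights inductively, starting from $c_0=1$. Given $c_0,\dots,c_{j-1}$, take $k_j\ge j$ such that $|S_k\cap\bigcup_{i<j}I_i|\le4^{-j}$ for $k\ge k_j$. Then take

$$0<c_j\le\min\{c_{j-1},\,2^{-j^2},\,(1+\alpha)^{-k_j-4^j}\}.$$

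The function $d^0$ is smooth. For $k_j\le k\le k_j+4^j$, the set $S_k$ contains almost all of $\bigcup_{i\ge j}I_i$. For these $k$,

$$|S_k|\ge\sigma2^{-j},\qquad m_k=(-1)^j/9+O(2^{-j}). \tag{4.3}$$

Let $y_k$ be the common value of $d^k$ outside $S$, so $y_0=0$. We show by induction that

$$|y_k|\le\tfrac12,\qquad d^k=\operatorname{proj}_{[-1,1]}(y_k+z_k).$$

Since $\mu(1-\sigma)=1$ and $\int\chi=0$, we have $y_k+p^k=\mu\int_S(\chi-d^k)$, whose absolute value is at most $2/99$. Under the induction hypothesis, $|p^k|<1$. Thus the values $\pm1$ are preserved and the update of $y_k$ is not truncated. This proves the formula for $d^{k+1}$.

Moreover, $d^k=\chi$ on $S\setminus S_k$, and $|d^k-y_k|\le|z_k|$ on $S_k$. Therefore

$$y_{k+1}=(1-a_k)y_k+a_km_k+e_k,\qquad a_k=\alpha\mu|S_k|\in[0,1],\quad |e_k|\le\alpha\mu\int_{S_k}|z_k|. \tag{4.4}$$

Summing a geometric series at each point gives

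$$\sum_k\alpha\mu\int_{S_k}|z_k|\le\tfrac32(1+\alpha)\mu\sigma<\tfrac16.$$

Hence $|y_{k+1}|\le\frac13+\frac16$, which closes the induction.

By (4.3), the sum of $a_k$ over $k_j\le k<k_j+4^j$ tends to infinity. As $\sum|e_k|<\infty$, (4.4) gives $y_{k_j+4^j}-(-1)^j/9\to0$. On $S$, the bounded sequence $d^k$ converges pointwise to $\chi$. Both assertions follow. □

The field in this example is constant in space, so (R) holds. The sequence also satisfies the decrease, relative error and precompactness conditions of [6]. Hence $F$ is not a KL function, although its integrand is semialgebraic and $f_1$ is a quadratic of rank one.

### 4.3. A constant metric with noisy data

When the penalty acts on the intensity itself, noise can play the role of the oscillating metric. Let $N=1$, $G\in L^2(\mathbb T^n)$, $Ad=G*d$ and $G_x=G(\cdot-x)$. Let the data be $f=f_0+\sigma\xi$, where $f_0\in L^2$, $\sigma>0$ and $\xi$ is Gaussian white noise. After the constant term is dropped, the fidelity is

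$$f_1(d)=\tfrac12\|Ad\|^2-\langle v,d\rangle,\qquad v(x)=\langle f,G_x\rangle.$$

We define $v$ through the expansion of $\xi$ in a real Fourier basis. It is jointly measurable and belongs to $L^2$ almost surely. Let $f_2=0$.

**Theorem 4.4.** *Assume (A2) and (A3), and suppose that $O$ has finitely many components. Suppose that $G\notin H^1$, as is the case for a uniform blur over a proper subcube. Let $\eta=0$, $\ell>\|A\|^2/2$ and $\ell\ge\kappa$, and let $d^0$ be a constant in $D$. Then, almost surely, $d^k$ converges strongly in $L^2$ to a critical point.*

*Proof.* Put $\pi(x,y)=\|G_x-G_y\|$.

*Step 1: roughness of the data.* We claim that almost surely, for a.e. $x$ and every $M$,

$$\{y:v(x)-v(y)>M\pi(x,y)\}\quad\text{has positive upper density at }x. \tag{4.5}$$

Fix $x$ and let $r\to0$ along a sequence. Since $G\notin H^1$, we have $\sum_{j\in\mathbb Z^n}|j\cdot z|^2|\hat G(j)|^2=\infty$ for all $z$ outside a proper subspace. For such $z$, Fatou's lemma gives $\pi(x,x+rz)/r\to\infty$. Hence every Fourier coefficient of the unit vector

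$$e_{r,z}=(G_x-G_{x+rz})/\pi(x,x+rz)$$

tends to zero.

Let $Q_r(M)$ be the proportion of points $z$ in the unit ball with $\langle\xi,e_{r,z}\rangle>M$. Its expectation is a positive Gaussian tail probability, independent of $r$. The random variable $\sup_{M'>M}\limsup_rQ_r(M')$ is unchanged when finitely many coefficients of $\xi$ are altered. By Kolmogorov's zero–one law it is almost surely constant, and by the reverse Fatou lemma it is positive. The contribution of $f_0$ to $v(x)-v(y)$ is at most $\|f_0\|\pi(x,y)$ in absolute value. Fubini's theorem now proves (4.5). Fix a realization with this property.

*Step 2: $|\{d^k\in J\}|\to0$ for every compact interval $J\subset O$.* The iterates are bounded, and $p^k(x)=v(x)-\langle Ad^k,G_x\rangle$. Put $M=\sup_k\|Ad^k\|$ and, for $\delta>0$,

$$P_\delta=\{(x,y):v(x)-v(y)\ge M\pi(x,y)+\delta\}.$$

On $P_\delta$ we have $p^k(x)\ge p^k(y)+\delta$ for all $k$. By Lemma 2.1, also $d^k(x)\ge d^k(y)$.

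By (3.3), removing sets of measure tending to zero from $\{d^k\in J\}$ leaves sets $E_k$ on which $\varphi'(d^k)-p^{k-1}\to0$ uniformly. Since $\varphi'$ decreases on $J$, the set $(E_k\times E_k)\cap P_\delta$ is null for large $k$.

Thus every weak-* cluster point $\chi$ of $\mathbf 1_{E_k}$ satisfies $\chi(x)\chi(y)=0$ a.e. on $\bigcup_{\delta>0}P_\delta$. If $\{\chi>0\}$ had positive measure, this would contradict (4.5) at almost every density point of that set. Hence $|E_k|\to0$.

*Step 3: trapping.* If $O$ is empty, Lemma 3.2 already gives convergence. Otherwise, fix a nondegenerate compact interval $J^\circ$ in each component of $O$. Let $4\beta>0$ be the smallest oscillation of $\varphi'$ on these intervals. Call $b>a$ *admissible* if $\|p^j-p^a\|_\infty\le\beta$ for $a\le j<b$.

Given an expanding interval $J$, choose a compact interval $J'$ in the same component of $O$ that contains $J$ and $J^\circ$ in its interior. Let $b$ be admissible and $x\in X_{a,b}(1,J)$. Suppose that $d^a(x),d^b(x)\notin J'$ and that all steps at $x$ between times $a$ and $b$ are at most $\delta$. Then the trajectory crosses $J'$ and passes within $\delta$ of both endpoints of $J^\circ$.

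For a sufficiently small fixed $\delta$, (3.3) then forces two of the numbers $p^a(x),\dots,p^{b-1}(x)$ to differ by more than $2\beta$. This contradicts admissibility. Therefore

$$|X_{a,b}(1,J)|\le|\{d^a\in J'\}|+|\{d^b\in J'\}|+\delta^{-2}\sum_{k\ge a}\|\Delta^k\|^2.$$

By Step 2 and Lemma 3.2, $\|d^b-d^a\|\to0$ as $a\to\infty$, uniformly over admissible $b$. Also,

$$\|p^b-p^a\|_\infty\le\|G\|\,\|A\|\,\|d^b-d^a\|.$$

So, for large $a$, admissibility of $b$ implies admissibility of $b+1$. Since $a+1$ is admissible, every $b>a$ is. The sequence is therefore Cauchy, and Lemma 3.1 applies. □

## 5. Conclusion

An arbitrarily small spatial oscillation of the metric makes the proximal iteratively reweighted algorithm converge strongly for the separable nonconvex deblurring models above, in every dimension. The proof uses neither compactness nor a KL inequality. With a constant metric, convergence can fail, although noise restores it in the setting of Theorem 4.4.

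These are continuum results: a fixed grid resolves only finitely many of the frequencies $\nu_k$. We obtain no rate, and the limit is shown to be critical, not minimal. Isotropic penalties are not covered, nor is the logarithmic penalty with neither a bound nor an added quadratic term.
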